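# An Adiabatic Theorem for Characteristic Functions and the Central Limit Problem for the Annealing Algorithm

Claude

*Autonomous unpublished manuscript*

We determine the fluctuations of the sample mean along one run of the annealing algorithm. The state space is general and the energy is bounded. At inverse temperature $\beta$ the chain is assumed reversible and uniformly aperiodic, with a Dirichlet form that is log-Lipschitz in $\beta$ and a mixing time of exponential growth rate $C_0$. The schedule is regular, with temperature asymptotically at least $c/\log t$ for some $c>C_0$. For every measurable observable, we prove that the characteristic function of the sum is approximated near the origin, uniformly in the length of the run, by a product of leading eigenvalues computed at fixed temperatures. This can fail at $c=C_0$. For bounded observables we deduce a necessary and sufficient condition for convergence in law under any diverging normalization, and a formula for the limit. Gidas observed that Dobrushin's theorem gives asymptotic normality above three times the critical constant, and suggested that the factor 3 is superfluous. For bounded observables whose equilibrium variance stays away from zero, we show that the best factor valid for all landscapes is 2. On a fixed finite landscape, however, Metropolis annealing at temperature $c/\log(t+1)$ obeys a central limit theorem, trivial observables aside, for all but finitely many $c>C_0$. At the exceptional values the limit is a sum of independent normal and gamma variables.

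**KEY WORDS:** Nonstationary Markov chains; annealing algorithm; adiabatic theorem; central limit theorem; infinitely divisible laws.

## 1. INTRODUCTION

This paper concerns the law of

$$S_n=f(X_1)+\cdots+f(X_n)$$

where $X_t$ is an annealing chain. We show that, for reversible dynamics cooled regularly and more slowly than the critical logarithmic rate, the large-scale fluctuations of $S_n$ can be computed from the chains at fixed temperature. The result covers Gaussian and non-Gaussian fluctuations alike, and it needs no moment condition on $f$.

The law of the single variable $X_t$ is well understood on finite landscapes. After the work of Gidas,$^{(10)}$ the sharp condition for reaching the ground states was found by Hajek,$^{(11)}$ and Holley and Stroock$^{(13)}$ obtained convergence from the spectral gap. Laws of large numbers and occupation times are studied in Refs. 1, 9, and 15.

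Less is known about fluctuations. The general tool is Dobrushin's theorem,$^{(6)}$ which requires an ergodic coefficient much larger than $n^{-1/3}$. The exponent cannot be improved for arbitrary chains (see Refs. 17 and 18). Gidas noted that this gives a central limit theorem when the cooling constant exceeds three times the critical one, and he suspected that the factor 3 could be removed [Ref. 10, Eq. (1.38)]. Results covering the whole ergodic range are available for "freezing" chains, whose transition probabilities are to leading order proportional to a single sequence.$^{(3,5,8)}$ These do not include annealing with several local minima, where many time scales coexist. The Fourier theory of Ref. 7 assumes uniform ellipticity, which annealing also violates.

We now fix the setting. Let $\mu$ be a probability measure on a standard Borel space $\Omega$, let $U$ be bounded and measurable, and put $\pi_\beta=Z_\beta^{-1}e^{-\beta U}\mu$. For $\beta\ge\beta_1$, let $P_\beta$ be a Markov kernel reversible with respect to $\pi_\beta$. We use the *bilinear* form

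$$\mathcal E_\beta(u,v)=\pi_\beta\big(u(I-P_\beta)v\big)=\frac12\iint [u(x)-u(y)][v(x)-v(y)]\,\pi_\beta(dx)P_\beta(x,dy) \tag{1.1}$$

and write $\mathcal E_\beta[u]=\mathcal E_\beta(u,\bar u)$. The mixing time $\tau(\beta)$ is the least $j\geq1$ with $\sup_{x,A}|P_\beta^j(x,A)-\pi_\beta(A)|\le1/4$. We assume that the following hold for some $K\ge1$.

**(H1)** $\mathcal E_{\beta'}[u]\le e^{K|\beta'-\beta|}\mathcal E_\beta[u]$ for all $u,\beta,\beta'$.

**(H2)** $I+P_\beta\ge K^{-1}I$ on $L^2(\pi_\beta)$.

**(H3)** Each $\tau(\beta)$ is finite, and $C_0=\limsup_{\beta\to\infty}\beta^{-1}\log\tau(\beta)<\infty$.

**(H4)** The schedule $\beta(t)=1/T(t)\geq\beta_1$, $t\ge1$, is continuously differentiable, tends to infinity, and satisfies

$$0<\beta'(t)\le \frac Kt,\qquad \beta'(s)\le K\beta'(t)\ \text{ for } \frac t2\le s\le2t,\qquad \limsup_{t\to\infty}\frac{\beta(t)}{\log t}\le\frac1c$$

The Metropolis and heat-bath rules satisfy (H1), and every lazy chain satisfies (H2). A subscript $t$ means evaluation at $\beta(t)$. The chain moves from $X_t$ to $X_{t+1}$ according to $P_t$. Throughout, $X_1$ has an arbitrary law absolutely continuous with respect to $\mu$.

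For real $\xi$, let $\lambda_t(\xi)$ be any point of maximal modulus in the spectrum of $e^{i\xi f}P_t$ on $L^2(\pi_t)$. Our main result is the following.

**Theorem 1.1.** Assume (H1)–(H4) with $c>C_0$. Then for every measurable $f:\Omega\to\mathbb R$,

$$\lim_{\xi\to0}\ \sup_{n\ge1}\ \Big|E\,e^{i\xi S_n}-\prod_{t=1}^n\lambda_t(\xi)\Big|=0 \tag{1.2}$$

Thus, under any normalization tending to infinity, the $\lambda_t$ play the part of the characteristic functions of independent summands. The theorem is proven in Section 3. The Appendix shows that it can fail when $c=C_0$.

For stationary chains the use of $\lambda(\xi)$ goes back to Nagaev.$^{(16)}$ Products of instantaneous eigenvalues are also familiar in slowly driven systems whose gap stays open.$^{(12,19)}$ Here the gap closes, and the relevant frequencies can be much larger than the gap. Moreover, the eigenfunction inside a deep well can change completely over a very short range of $\beta$, as the mean of $f$ in the well crosses its mean outside. We therefore never differentiate eigenfunctions. Instead, we use the analyticity of the Gibbs weights to carry energy estimates from one temperature to another by polynomial interpolation.

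For bounded $f$ the product in (1.2) can be evaluated. At a fixed temperature, let $\Pi_0$ be the projection onto the space $L_0^2$ of functions of mean zero, and let $f_0=\Pi_0f$. For $d\in\mathbb R$ define self-adjoint operators on $L^2_0$ by

$$G=\tfrac12(I+P)(I-P)^{-1},\qquad F_d=G^{1/2}\,\Pi_0\,(f-d)\,G^{1/2} \tag{1.3}$$

Let $\varrho_d$ be the spectral measure of $F_d$ at the vector $G^{1/2}f_0$. Its mass is $\sigma^2/2$, where $\sigma^2=2\pi(f_0Gf_0)$ is the asymptotic variance of $f$ at that temperature.

Given $b_n\to\infty$, set $d_{t,n}=b_n\arg\lambda_t(1/b_n)$, using the principal value and $\arg 0=0$. Put $a_n=\sum_{t\le n}d_{t,n}$, and define a measure $\nu_n$ on $\mathbb R$ by

$$\int g\,d\nu_n=\sum_{t\le n}\int\frac{g(x/b_n)}{b_n^2+x^2}\,\varrho_{t,d_{t,n}}(dx) \tag{1.4}$$

**Theorem 1.2.** Assume (H1)–(H4) with $c>C_0$. Let $f$ be bounded and let $b_n\to\infty$. Along any subsequence, $S_n/b_n$ converges in law after suitable centering if and only if $\nu_n$ converges weakly to a finite measure $\nu$ on $\mathbb R$. In that case

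$$E\,e^{i\theta(S_n-a_n)/b_n}\to\exp\Big[-\int k_\theta\,d\nu\Big],\qquad k_\theta(y)=\frac{\theta^2-i\theta y}{1-i\theta y} \tag{1.5}$$

The limit is normal, possibly degenerate, exactly when $\nu$ is concentrated at $0$.

The law (1.5) is infinitely divisible. It has a Gaussian part of variance $2\nu\{0\}$. Its jumps are $y$ times a standard exponential variable, and they occur with intensity $(1+y^{-2})\nu(dy)$, $y\ne0$. It thus belongs to the two-sided class of Bondesson.$^{(2)}$ Mixtures of exponentials are classical for reversible processes at a fixed temperature, for example in Krein's theory of strings,$^{(14)}$ and we claim no novelty for that structure. The point of Theorem 1.2 is that it governs the nonstationary chain for all $c>C_0$.

We turn to the factor 3. Put

$$A_n=\sum_{t\le n}\pi_t(f),\qquad D_n^2=\sum_{t\le n}\sigma_t^2 \tag{1.6}$$

**Theorem 1.3.** (1) Assume (H1)–(H4) with $c>2C_0$. If $f$ is bounded and $\liminf_{\beta\to\infty}\operatorname{Var}_{\pi_\beta}f>0$, then $(S_n-A_n)/D_n$ converges in law to $N(0,1)$.

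(2) For every $c\in(1,2]$ there are a four-state Metropolis chain with $C_0=1$ and an $f$ as in (1) with the following property. When $T(t)=c/\log(t+1)$, no affine normalization of $S_n$ converges to $N(0,1)$.

So the suggestion of Ref. 10 is false as stated. Our last theorem shows that on a given finite landscape it fails for at most finitely many cooling constants.

Let $\Omega$ be finite, let $U$ be nonconstant with $\min U=0$, and let $q$ be a symmetric irreducible proposal matrix. The Metropolis kernel is $P_\beta(x,y)=q(x,y)e^{-\beta[U(y)-U(x)]^+}$ for $y\ne x$. We shall see that (H1)–(H3) hold with the constant of Ref. 13,

$$C_0=\max_{x,y}\,[U(x,y)-U(x)-U(y)] \tag{1.7}$$

where $U(x,y)$ is the smallest possible maximum of $U$ along a path from $x$ to $y$. Let $\Omega_c$ consist of the states joined to a ground state by a path on which $U\le c$. The *restricted chain* is the Metropolis chain on $\Omega_c$ that refuses all proposals leaving $\Omega_c$.

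**Theorem 1.4.** In this finite setting let $T(t)=c/\log(t+1)$ with $c>C_0$, and let $f$ be nonconstant on $\Omega_c$. Let $A_n,D_n$ be the quantities (1.6) for the restricted chain. Then, for the original chain, $(S_n-A_n)/D_n$ converges in law.

(1) If $c$ is not a value of $U$, the limit is $N(0,1)$.

(2) In all cases the limit is a sum of independent variables: one centered normal variable, possibly zero, and fewer than $|\Omega_c|$ real multiples of centered gamma variables.

The restriction to $\Omega_c$ in the normalization is essential. The unrestricted variance can be dominated by wells that the chain eventually stops visiting (see the Appendix). Theorems 1.2 and 1.3(1) are proven in Section 4, Theorem 1.4 in Section 5, and Theorem 1.3(2) in the Appendix. We do not treat nonreversible dynamics, unbounded energies, or schedules violating (H4).

## 2. THE CHAIN AT A FIXED TEMPERATURE

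In this section we suppress $\beta$. We write $\Pi u=\pi(u)$, and $\|\cdot\|$ denotes the norm of $L^2(\pi)$. The operator $P^\tau-\Pi$ has norm at most $1/2$ on $L^\infty$. By symmetry the same holds on $L^1$, and hence on $L^2$. Therefore

$$\|P-\Pi\|\le1-\frac1{2\tau},\qquad \operatorname{Var}u\le2\tau\,\mathcal E[u] \tag{2.1}$$

The spectral theorem and (H2) give

$$\mathcal E[u]\le K\big(\|u\|^2-\|Pu\|^2\big),\qquad\|u-Pu\|^2\le2\,\mathcal E[u] \tag{2.2}$$

Let $\omega$ be any measurable function of modulus one. Let $\lambda$ be a point of maximal modulus in the spectrum of $\omega P$, and put $r=1-|\lambda|$.

**Lemma 2.1.** (a) If $\tau r\le1/(8K)$, there is a function $\psi$ with

$$P\psi=\lambda\bar\omega\psi,\qquad\pi(\psi)=1,\qquad\mathcal E[\psi]\le4Kr,\qquad|\psi|\le3 \tag{2.3}$$

(b) On any set of $\beta$ where $\tau(\beta)\le\bar\tau$, the quantity $\min\{r,1/(4\bar\tau)\}$ is continuous in $(\beta,\omega)$, for convergence in measure of $\omega$. For fixed $\beta$, we have $\lambda\to1$ as $\omega\to1$.

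*Proof.* The operator $\omega P$ is a rank-one perturbation of $\omega(P-\Pi)$. By (2.1), its spectrum in $|z|>1-1/(2\tau)$ consists of eigenvalues, which are the zeros of

$$\Phi(z)=1-\sum_{j\ge0}z^{-j-1}\pi\big([\omega(P-\Pi)]^j\omega\big)$$

By (H1), $P_\beta$ is norm continuous on $L^2(\mu)$, so each coefficient is continuous in $(\beta,\omega)$. The $j$th coefficient is at most $(1-1/(2\bar\tau))^j$ in modulus. For $\omega=1$ we have $\Phi(z)=1-1/z$. Part (b) now follows from Hurwitz's theorem.

For (a), take an eigenfunction of norm one. By (2.2) its energy is at most $2Kr$, so its variance is at most $1/2$. Dividing by its mean gives the first three properties in (2.3), together with $\|\psi\|^2\le2$.

Let $P_+(x,\cdot)$ be the positive part of $P^\tau(x,\cdot)-\pi$. This kernel is symmetric with respect to $\pi$ and has mass at most $1/4$. Its norm on $L^2$ and on $L^\infty$ is therefore at most $1/4$. Since $|\lambda|^\tau\ge7/8$,

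$$\tfrac78|\psi|\le P^\tau|\psi|\le\sqrt2+P_+|\psi|$$

Iterating gives $|\psi|\le8\sqrt2/5<3$. ∎

## 3. THE ADIABATIC THEOREM

In this section we prove Theorem 1.1. Since $c>C_0$, we can fix $\varepsilon\in(0,1/4)$ such that

$$\tau_t\le t^{1-3\varepsilon}\qquad\text{for all large real }t \tag{3.1}$$

Constants $C$ depend only on $K$, $\varepsilon$, and $\|U\|_\infty$. Until the final step $\omega$ is an arbitrary function of modulus one, and $\lambda_t,r_t,\psi_t$ are the objects of Section 2. Sums and averages over time run over integers, and "av" denotes an average.

We first replace the chain by one with a bounded density. Let $v_t=d\pi_t/d\pi_{t+1}=1+O(1/t)$.

**Lemma 3.1.** (a) The total variation distance between the law of $X_t$ and $\pi_t$ tends to zero.

(b) Start the chain from $\pi_m$ at a large time $m$. There are functions $0\le\kappa_t\le v_t$ with

$$\pi_{t+1}(v_t-\kappa_t)\le Ct^{-1-6\varepsilon} \tag{3.2}$$

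and with the following property. If the chain is killed at time $t+1$ with probability $1-(\kappa_t/v_t)(X_{t+1})$, then its density with respect to $\pi_t$ never exceeds 2. The total probability of killing is at most $Cm^{-6\varepsilon}$.

(c) Define

$$\phi_m=\omega,\qquad\phi_{t+1}=\omega\kappa_tP_t\phi_t,\qquad z_t=\pi_t(\phi_t),\qquad e_t=\mathcal E_t[\phi_t] \tag{3.3}$$

Then $|\phi_t|\le2$, the sequence $\pi_t(|\phi_t|)$ is nonincreasing, and $\sum_{t\ge m}e_t\le C$.

Note that $z_t$ is the expectation of $\omega(X_m)\cdots\omega(X_t)$ on the event of survival.

*Proof.* The density $h_t$ of $X_t$ with respect to $\pi_t$ satisfies $h_{t+1}=v_tP_th_t$. By (2.1) and (3.1), for large $t$,

$$\|h_{t+1}-1\|_{L^2(\pi_{t+1})}\le\big(1-\tfrac14t^{3\varepsilon-1}\big)\|h_t-1\|_{L^2(\pi_t)}+C/t$$

This proves (a) for bounded $h_1$, and the general case follows by approximation in $L^1$. If $h_m=1$, induction gives $\|h_t-1\|_{L^2(\pi_t)}\le Ct^{-3\varepsilon}$.

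For (b), put $g_m=1$, $\kappa_t=\min\{v_t,2/P_tg_t\}$, and $g_{t+1}=\kappa_tP_tg_t$. Then $g_t$ is the density of the killed chain, and $g_t\le\min\{2,h_t\}$. The difference $v_t-\kappa_t$ is at most $C/t$, and it vanishes unless $h_{t+1}>2$. Chebyshev's inequality gives (3.2), and summing (3.2) bounds the probability of killing.

The first two claims of (c) are immediate. For the third, note that $\pi_t(v_t)=\pi_{t+1}(v_t^2)=1+O(t^{-2})$. Also, the variance of $|P_t\phi_t|^2$ under $\pi_t$ is at most $C\tau_te_t$. By (2.2),

$$\begin{aligned}\pi_{t+1}(|\phi_{t+1}|^2)\le\pi_t(v_t|P_t\phi_t|^2)&\le\pi_t(|\phi_t|^2)-e_t/K+Ct^{-1}(\tau_te_t)^{1/2}+Ct^{-2}\\&\le\pi_t(|\phi_t|^2)-e_t/(2K)+C\tau_tt^{-2}\end{aligned}$$

The last term is summable by (3.1). ∎

Next we divide time on two scales. Put $t_0=m$ and $\ell_j=t_j^{1-2\varepsilon}$. Let $t_{j+1}$ be an integer minimizing $e_t$ in the window $(t_j+\ell_j/2,\,t_j+\ell_j]$. These windows are disjoint, so

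$$\sum_{j\ge1}\ell_je_{t_j}\le C \tag{3.4}$$

The intervals $(t_j,t_{j+1}]$ are called *blocks*. We group them into consecutive *periods* $I_0,I_1,\dots$, where a period with left endpoint $N$ consists of $\lceil N^\varepsilon\rceil$ blocks.

Consider a period $I=(N,N']$ other than $I_0$, and let $I^-$ be the preceding one. Set

$$\eta=N^{-\varepsilon},\qquad\ell=\eta^2N$$

Then $I$ and $I^-$ have length of order $\eta N$, and their blocks have length of order $\ell$. On the closed real interval $\bar I$ spanned by $I^-\cup I$ we have $\tau_t\le2\eta\ell$. For a block $B=(t',t'']\subset I$ put $e_B=e_{t'}+e_{t''}+\operatorname{av}_{t\in B}e_t$. Define

$$a=a_I=\operatorname{av}_{t\in I^-}r_t+\operatorname{av}_Be_B+\eta/N \tag{3.5}$$

Here and below, $\operatorname{av}_B$ is the average over the blocks of $I$, weighted by length. The main estimate is the following.

**Proposition 3.1.** Given $R',\delta>0$, the following holds for all sufficiently large $m$, uniformly in $\omega$. If $I\neq I_0$ and $|I|a\le R'$, then $r_t\le Ca$ on $I$, and

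$$\sum_{B=(t',t'']\subset I}\Big|z_{t''}-z_{t'}\prod_{t\in B}\lambda_t\Big|\le\delta\,|I|\,a \tag{3.6}$$

Moreover, for every $n$ in a block $(t',t'']\subset I$,

$$\Big|z_n-z_{t'}\prod_{t'<t\le n}\lambda_t\Big|\le\delta \tag{3.7}$$

The proof takes three lemmas, in which we fix such a period. The symbol $o(1)$ refers to $m\to\infty$ and is uniform in $\omega$, $I$, and $B$. It may depend on $R'$ and on a parameter $M$ introduced later. In particular,

$$\eta^3\le\ell a\le CR'\eta=o(1)$$

Write $\pi=\pi_N$ and $\mathcal E=\mathcal E_N$, and introduce the norms

$$\|u\|_a=\|u\|_\infty+(\mathcal E[u]/a)^{1/2},\qquad\|W\|_*=\sup_{\|u\|_a\le1}|\pi(Wu)|$$

From (1.1) we have

$$\|uv\|_a\le\|u\|_a\|v\|_a,\qquad\|uW\|_*\le\|u\|_a\|W\|_*,\qquad\|W\|_*\le\|W\|_\infty \tag{3.8}$$

On $\bar I$ we have $|\beta(t)-\beta(N)|\le C\eta$. Hence (H1) and (2.1) give

$$\begin{gathered}|\mathcal E_t(u,v)|\le Ca\|u\|_a\|v\|_a,\qquad|\mathcal E_t(u,v)-\mathcal E(u,v)|\le C\eta a\|u\|_a\|v\|_a\\ \operatorname{Var}_{\pi_t}u\le C\eta\ell a\|u\|_a^2\end{gathered} \tag{3.9}$$

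If $s,t$ lie in the closure of one block, then $d\pi_s/d\pi_t=1+O(\eta^2)$. Since $\ell a\ge\eta^3$, it follows that

$$|\pi_s(u)-\pi_t(u)|\le C\eta^2(\eta\ell a)^{1/2}\|u\|_a\le C\eta\ell a\|u\|_a \tag{3.10}$$

Finally, let $k=\lceil2/\varepsilon\rceil$, so that $\eta^k\le\eta a$, and put

$$\vartheta_t=\frac{\beta(t)-\beta(N)}{\beta(N')-\beta(N)}$$

By (H4), $d\vartheta_t/dt$ lies between $1/(C|I|)$ and $C/|I|$ on $\bar I$.

The first lemma shows that $\lambda_t$ stays close to an analytic function of $\beta$.

**Lemma 3.2.** There are numbers $\zeta_t$, $t\in\bar I$, bounded functions $V_0,\dots,V_k$, and a function $\chi_0$ with the following properties. First, $\|\chi_0\|_a\le C$ and $\|\chi_0-1\|_{L^2(\pi)}=o(1)$. Second, uniformly on $\bar I\times\Omega$,

$$W_t\equiv(1-\zeta_t\bar\omega)\frac{d\pi_t}{d\pi}=\sum_{i=0}^k\vartheta_t^iV_i+O(\eta a) \tag{3.11}$$

Third, for all $t\in\bar I$, the function $\psi_t$ exists and

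$$r_t+|1-\zeta_t/\lambda_t|+\|W_t\chi_0\|_*+\|W_t\psi_t\|_*\le Ca,\qquad\|\psi_t\|_a\le C \tag{3.12}$$

*Proof.* At least half of the integers in $I^-$ satisfy $r_t\le2a$. Among them choose nodes $n_0,\dots,n_k$ at mutual distances at least $|I|/C$. Lemma 2.1(a) applies at the nodes. There $\|\psi_t\|_a\le C$, and both $\psi_t$ and $P_t\psi_t$ are $1+o(1)$ in $L^2$. Thus

$$\chi_0=\psi_{n_0}\cdots\psi_{n_k}$$

has the first property. By (2.3), we also have $\lambda_{n_0}\bar\omega\chi_0=1+o(1)$ in $L^2$.

For complex $z$ in a small disk depending only on $\|U\|_\infty$, define

$$w(z)=\frac{e^{-zU}}{\pi(e^{-zU})},\qquad\zeta(z)=\frac{\pi(\chi_0w(z))}{\pi(\bar\omega\chi_0w(z))}$$

The last denominator has modulus $1+o(1)$, so $w$ and $\zeta$ are analytic and bounded by $C$. Let $\zeta_t=\zeta(\beta(t)-\beta(N))$. Taylor's formula gives (3.11). Applied to $1-\zeta(z)\overline{\zeta(\bar z)}$, it also shows that $1-|\zeta_t|^2$ is within $O(\eta a)$ of a polynomial of degree at most $k$ in $\vartheta_t$. By construction, $\pi(W_t\chi_0)=0$.

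Whenever $\psi_t$ exists, (2.3) gives, for all bounded $u$,

$$\pi(W_t\psi_tu)=\mathcal E_t(\psi_t,u)+(1-\zeta_t/\lambda_t)\,\pi_t(uP_t\psi_t) \tag{3.13}$$

At $t=n_i$ take $u=\prod_{j\ne i}\psi_{n_j}$. The left side vanishes and the last factor is $1+o(1)$, so $|1-\zeta_t/\lambda_t|\le Ca$. Using (3.13) with general $u$, we then get $\|W_t\psi_t\|_*\le Ca$. Consequently, at the nodes,

$$\|W_t\chi_0\|_*\le Ca,\qquad\big|1-|\zeta_t|^2\big|\le Ca \tag{3.14}$$

The points $\vartheta_{n_i}$ are bounded and separated by $1/C$. Lagrange interpolation therefore extends (3.14) to all real $t\in\bar I$.

Now suppose that $t\in\bar I$ satisfies $2\eta\ell r_t\le1/(8K)$. Then $\|\psi_t\|_a\le C(1+(r_t/a)^{1/2})$. Taking $u=\chi_0$ in (3.13) and using (3.14), we get

$$|1-\zeta_t/\lambda_t|\le C\big(a+(ar_t)^{1/2}\big)$$

Together with (3.14), this gives $r_t\le C(a+(ar_t)^{1/2})$, and so $r_t\le Ca$. Thus $2\eta\ell r_t$ is $o(1)$ whenever it is at most $1/(8K)$. It is $o(1)$ at the nodes, so by Lemma 2.1(b) and the connectedness of $\bar I$ it is $o(1)$ throughout. The bounds just obtained therefore hold on all of $\bar I$, and (3.13) gives the remaining bound in (3.12). ∎

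The second lemma is a corresponding estimate for the nonstationary chain. For a block $B=(t',t'']\subset I$ and $t'\le t\le t''$, put

$$p_t=\phi_t\prod_{t'<s\le t}\zeta_s^{-1},\qquad\Delta_B=\pi_{t''}(p_{t''})-z_{t'},\qquad\rho_B=(1+e_B/a)^{1/2}$$

The product has modulus $1+O(\ell a)$, so $|p_t|\le3$. Since $\ell e_B\le C$ by Lemma 3.1(c) and (3.4), we have

$$\|p_{t'}\|_a+\|p_{t''}\|_a+\operatorname{av}_{t\in B}\|p_t\|_a\le C\rho_B,\qquad\operatorname{av}_B\rho_B^2\le2,\qquad\ell a\rho_B=o(1) \tag{3.15}$$

**Lemma 3.3.** For every bounded $u$,

$$\sum_{t\in B}\big[\pi(W_tp_tu)-\mathcal E_t(p_t,u)\big]=\Delta_B\,\pi_{t'}(u)+O(\eta\ell a\rho_B)\|u\|_a \tag{3.16}$$

Furthermore,

$$|\Delta_B|\le C\ell a\rho_B,\qquad\big\|\operatorname{av}_{t\in B}W_tp_t\big\|_*\le Ca\rho_B,\qquad\pi_t(p_t)=z_{t'}+o(1)\ \text{ for }t\in B \tag{3.17}$$

*Proof.* Let $Y_t(u)=\pi_t(uP_tp_t)$. For $t\in B$, (3.2) and (3.3) give

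$$\zeta_t\pi_t(\bar\omega p_tu)=Y_{t-1}(u)+O(\eta a)\|u\|_\infty$$

Since $Y_t(u)=\pi_t(p_tu)-\mathcal E_t(p_t,u)$, this reads

$$Y_t(u)-Y_{t-1}(u)=\pi(W_tp_tu)-\mathcal E_t(p_t,u)+O(\eta a)\|u\|_\infty \tag{3.18}$$

At $t=t'$ and $t=t''$, (3.9) and (3.15) give

$$Y_t(u)=\pi_t(p_t)\pi_t(u)+O(\eta\ell a\rho_B)\|u\|_a$$

Summing (3.18) and using (3.10) proves (3.16).

For $u=\chi_0$, the left side of (3.16) is $O(\ell a\rho_B)$ by (3.12). This gives the first bound in (3.17). The second then follows from (3.16) with general $u$. Finally, the partial sums of (3.18) with $u=\chi_0$ are $O(\ell a\rho_B)=o(1)$, while $Y_t(\chi_0)=\pi_t(p_t)+o(1)$. This gives the third. ∎

We now control $W_t$ after multiplication by $\psi_t$, and on average after multiplication by $p_t$. The third lemma removes these factors, except where nearly all of them are small. Put

$$p_B=\operatorname{av}_{t\in B}p_t,\qquad\psi_B=\operatorname{av}_{t\in B}\psi_t,\qquad\Theta=\big(\operatorname{av}_{t\in I}|\psi_t|^2+\operatorname{av}_B|p_B|^2\big)^{1/2}$$

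For $M\ge1$ we use a logarithmic cutoff, as is customary in potential theory:

$$\chi=\min\big\{1,\ (1+M^{-1}\log2\Theta)^+\big\}$$

Let $J(dx,dy)=\pi(dx)P_N(x,dy)$ and

$$d(x,y)^2=\operatorname{av}_{t\in I}|\psi_t(x)-\psi_t(y)|^2+\operatorname{av}_B|p_B(x)-p_B(y)|^2$$

Then $|\Theta(x)-\Theta(y)|\le d(x,y)$. From (3.12), (3.15), and the definition of $\chi$,

$$\iint d^2\,dJ\le Ca,\qquad|\chi(x)-\chi(y)|\min\{\Theta(x),\Theta(y)\}\le\frac{d(x,y)}M \tag{3.19}$$

**Lemma 3.4.** We have $\|\chi\|_a\le C_M$ and $\pi(\chi\ne1)=o(1)$. If $s,t$ belong to the same block of $I$, then

$$\|\chi(W_t-W_s)\|_*\le C_M\,\eta a \tag{3.20}$$

*Proof.* The first bound holds because $\chi$ is a Lipschitz function of $\Theta$, with constant depending only on $M$. Where $\chi\ne1$ we have $\operatorname{av}_{t\in I}|\psi_t-1|^2\ge1/4$, so the second follows from (3.9).

Consider the column vectors of functions

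$$\mathbf V=(V_i)_{i=0}^k,\qquad\mathbf u_t=(\vartheta_t^i\psi_t)_{i=0}^k,\qquad\mathbf u_B=(\operatorname{av}_{t\in B}\vartheta_t^ip_t)_{i=0}^k$$

and the Hermitian matrix-valued function

$$\Gamma=\operatorname{av}_{t\in I}\bar{\mathbf u}_t\mathbf u_t^{\mathsf T}+\operatorname{av}_B\bar{\mathbf u}_B\mathbf u_B^{\mathsf T}$$

By (3.11), (3.12), and (3.17), we have $\|\mathbf u_t^{\mathsf T}\mathbf V\|_*\le Ca$ and $\|\mathbf u_B^{\mathsf T}\mathbf V\|_*\le Ca\rho_B$. Hence (3.8) and (3.15) give, entry by entry,

$$\|\Gamma\|_a\le C,\qquad\|\Gamma\mathbf V\|_*\le Ca \tag{3.21}$$

We claim that $\Gamma(x)^{-1}$ exists and is bounded by $C_M$ wherever $\chi(x)\ne0$. Let $\alpha\in\mathbb C^{k+1}$ be a unit vector, let $Q(\vartheta)=\sum\alpha_i\vartheta^i$, and let $B(t)$ be the block containing $t$. Since $\vartheta_t$ varies by $O(\eta)$ in a block,

$$\bar\alpha^{\mathsf T}\Gamma\alpha=\operatorname{av}_{t\in I}|Q(\vartheta_t)|^2\big(|\psi_t|^2+|p_{B(t)}|^2\big)+O(\eta)$$

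For $0<\gamma<1$, the set $\{\vartheta\in[0,1]:|Q(\vartheta)|<\gamma\}$ consists of at most $k+1$ intervals. By the Remez inequality its length is at most $C\gamma^{1/k}$. It therefore contains a fraction at most $C\gamma^{1/k}+o(1)$ of the points $\vartheta_t$, $t\in I$. As $\psi_t$ and $p_B$ are bounded,

$$\bar\alpha^{\mathsf T}\Gamma\alpha\ge\gamma^2(\Theta^2-C\gamma^{1/k})-o(1)$$

Where $\chi\ne0$ we have $\Theta\ge e^{-M}/2$. Choosing $\gamma$ small in terms of $M$ proves the claim.

Define $\chi\Gamma^{-1}$ to be zero where $\chi=0$. By the claim, its increment between $x$ and $y$ is at most

$$C_M\big(|\chi(x)-\chi(y)|+|\Gamma(x)-\Gamma(y)|\big)$$

Thus $\|\chi\Gamma^{-1}\|_a\le C_M$. Writing $\chi\mathbf V=(\chi\Gamma^{-1})(\Gamma\mathbf V)$ and using (3.21), we obtain $\|\chi V_i\|_*\le C_Ma$ for each $i$. Now (3.20) follows from (3.11), because $|\vartheta_t-\vartheta_s|\le C\eta$. ∎

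*Proof of Proposition 3.1.* The bound on $r_t$ is part of (3.12). Inequality (3.7) follows from (3.17), since a product of factors $\zeta_s/\lambda_s$ within a block is $1+O(\ell a)$.

To prove (3.6), fix $M$ and let $s,t\in B$. By (3.17) and Lemma 3.4, $\pi_s(\chi p_tP_s\psi_s)=z_{t'}+o(1)$. Applying (3.20), and then (3.13) at time $s$ together with (3.9), we find

$$\begin{aligned}\pi(W_tp_t\chi\psi_s)&=\pi(W_s\psi_s\chi p_t)+o(a)\|p_t\|_a\\&=\mathcal E(\psi_s,\chi p_t)+(1-\zeta_s/\lambda_s)z_{t'}+o(a)\|p_t\|_a\end{aligned}$$

Insert this into (3.16) with $u=\chi\psi_s$, for which $\pi_{t'}(u)=1+o(1)$, and replace $\mathcal E_t$ by $\mathcal E$ using (3.9). Averaging over $s\in B$ gives

$$\Delta_B=z_{t'}\sum_{s\in B}(1-\zeta_s/\lambda_s)+|B|\,\Xi_B+o(\ell a\rho_B) \tag{3.22}$$

where, by (1.1),

$$\begin{aligned}\Xi_B&=\mathcal E(\psi_B,\chi p_B)-\mathcal E(p_B,\chi\psi_B)\\&=\frac12\iint[\chi(x)-\chi(y)]\,[\psi_B(x)p_B(y)-\psi_B(y)p_B(x)]\,dJ\end{aligned}$$

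The second bracket equals

$$\psi_B(x)[p_B(y)-p_B(x)]+p_B(x)[\psi_B(x)-\psi_B(y)]$$

By the Cauchy–Schwarz inequality, the average of its modulus over $B$ is at most $\Theta(x)d(x,y)$. By symmetry it is also at most $\Theta(y)d(x,y)$. Hence (3.19) yields

$$\operatorname{av}_B|\Xi_B|\le Ca/M \tag{3.23}$$

Finally,

$$z_{t''}=(z_{t'}+\Delta_B)\prod_{s\in B}\zeta_s,\qquad\prod_{s\in B}\frac{\lambda_s}{\zeta_s}=1+\sum_{s\in B}\Big(1-\frac{\zeta_s}{\lambda_s}\Big)+O(\ell^2a^2)$$

By (3.22), (3.23), and (3.15), the left side of (3.6) is at most $[C/M+o(1)]\,|I|a$. We choose first $M$ and then $m$ large. ∎

*Proof of Theorem 1.1.* Take $\omega=e^{i\xi f}$, and fix $R\ge1$ and $\delta>0$. Call a period $I_j$, $j\ge1$, *active* if the sum of $r_t$ over $I_0\cup\dots\cup I_{j-1}$ is at most $R$. By Lemma 3.1(c), (3.4), and (3.5),

$$\sum_{I\text{ active}}|I|\,a_I\le R'\equiv CR \tag{3.24}$$

Choose $m$ so large that Proposition 3.1 applies. We also require that $m^{-\varepsilon/2}$, the probability of killing, and the distance in Lemma 3.1(a) at time $m$ are all at most $\delta$. The period $I_0$ ends before time $2m$.

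Now let $\xi\to0$ with $m$ fixed. For $t\le2m$ we have $e^{i\xi f(X_t)}\to1$ in probability, and $\lambda_t(\xi)\to1$ by Lemma 2.1(b). This settles (1.2) for $n\le2m$. It also shows that, for small $\xi$, the period $I_1$ is active and

$$|Ee^{i\xi S_n}-z_n|\le4\delta\qquad\text{for all }n\ge m$$

Moreover, $|z_n-\prod_{t\le n}\lambda_t|\le2\delta$ at the end of $I_0$. Since $|\lambda_t|\le1$, the errors in successive blocks add up. Thus (3.6), (3.7), and (3.24) give

$$\Big|z_n-\prod_{t\le n}\lambda_t\Big|\le(3+R')\delta$$

for every $n$ in an active period.

Suppose there is a last active period, ending at $n^*$. For $n\ge n^*$ the product has modulus at most $e^{-R}$. By Lemma 3.1(c), (2.1), and (3.4), we also have

$$|z_n|\le\pi_{n^*}(|\phi_{n^*}|)\le|z_{n^*}|+(2\tau_{n^*}e_{n^*})^{1/2}\le e^{-R}+(C+R')\delta$$

The upper limit of the supremum in (1.2) is therefore at most $2e^{-R}+CR\delta$. Let $\delta\to0$ and then $R\to\infty$. ∎

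**Corollary 3.1.** Under the assumptions of Theorem 1.1, let $\xi\to0$ and let $n$ vary so that $\sum_{t\le n}r_t(\xi)$ stays bounded. Then $\max_{t\le n}\tau_tr_t(\xi)\to0$.

*Proof.* Take for $R$ a bound on the sum. Every $t$ with $2m<t\le n$ lies in an active period, where $\tau_tr_t\le C\eta\ell a\le CR'm^{-2\varepsilon}$. For $t\le2m$ we have $r_t(\xi)\to0$. Since $m$ can be taken arbitrarily large, the claim follows. ∎

## 4. LIMIT LAWS FOR BOUNDED OBSERVABLES

In this section $f$ is bounded. At a fixed temperature define

$$\Psi_d(\xi)=-i\xi\,[\pi(f)-d]+\int\frac{\xi^2}{1-i\xi x}\,\varrho_d(dx) \tag{4.1}$$

**Lemma 4.1.** Let $\xi\to0$, while $\beta$ varies arbitrarily and $d$ stays bounded. Suppose that either

(a) $\tau\,|1-e^{-i\xi d}\lambda(\xi)|\to0$, or

(b) $\tau\sup_{|\xi'|\le|\xi|}|\Psi_d(\xi')|\to0$.

Then $1-e^{-i\xi d}\lambda(\xi)=[1+o(1)]\,\Psi_d(\xi)$.

*Proof.* Constants may now depend on the bounds for $f$ and $d$. Put $V=f-d$, $\Lambda=1-e^{-i\xi d}\lambda$, and $\Psi=\Psi_d(\xi)$. Let $L=2(I-P)(I+P)^{-1}$, which equals $G^{-1}$ on $L^2_0$. By (H2),

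$$I-P\le L\le2K(I-P) \tag{4.2}$$

The function

$$u=1+i\xi G^{1/2}(I-i\xi F_d)^{-1}G^{1/2}f_0$$

satisfies $\pi(u)=1$ and $Lu=i\xi Vu+\Psi$, as one checks by projecting on $L_0^2$ and on the constants. Hence $\pi(\bar uLu)=\operatorname{Re}\Psi$. It follows that

$$\|u-1\|^2\le2\tau|\Psi|,\qquad\|\xi Vu\|\le C(|\Psi|^{1/2}+|\Psi|)$$

Let $v=2(I+P)^{-1}u$. Then $\pi(v)=1$ and $\|v-1\|^2\le C\tau|\Psi|$. From $v+Pv=2u$ and $v-Pv=Lu$ we obtain

$$e^{-i\xi V}v-Pv=O(|\xi V|^3)\,u+\tfrac12(1+e^{-i\xi V})\Psi \tag{4.3}$$

Suppose that $\tau r\le1/(8K)$. Then $P\psi=(1-\Lambda)e^{-i\xi V}\psi$, and integrating this shows that $\Lambda=O(|\xi|)$. Since $r\le|\Lambda|$, (2.2) and (2.3) give

$$\|\xi V\psi\|\le C\big(\|\psi-P\psi\|+|\Lambda|\big)\le C|\Lambda|^{1/2}$$

Multiply (4.3) by $\psi$ and integrate. The left side becomes $\Lambda(1-\Lambda)^{-1}\pi(vP\psi)$, and $\pi(vP\psi)=1+O(\tau(r|\Psi|)^{1/2})$. Therefore

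$$|\Lambda-\Psi|\le C|\xi|\,(|\Lambda|+|\Psi|)+C\tau|\Lambda|\,(r|\Psi|)^{1/2} \tag{4.4}$$

In case (a) we have $\tau r\to0$, and the right side of (4.4) is $o(|\Lambda|+|\Psi|)$. In case (b) the same is true at each $|\xi'|\le|\xi|$ for which $\tau r(\xi')\le1/(8K)$, and at such $\xi'$ it forces $\tau r(\xi')=o(1)$. Since $r(0)=0$, Lemma 2.1(b) shows that every $|\xi'|\le|\xi|$ has this property. ∎

*Proof of Theorem 1.2.* First let $b\to\infty$, and let $n$ vary so that $\sum_{t\le n}r_t$ stays bounded, where $r_t=r_t(1/b)$. By Corollary 3.1, $\tau_tr_t\to0$ uniformly in $t\le n$.

Put $d_t=b\arg\lambda_t(1/b)$. Integrating (2.3) gives $|\lambda_t(1/b)-1|\le3\|f\|_\infty/b$, so the $d_t$ are bounded. Lemma 4.1(a) then gives $\Psi_{t,d_t}(1/b)=[1+o(1)]r_t$.

Let $\nu^{(t)}$ be the $t$th term of (1.4), with $b$ in place of $b_n$. Since $k_\theta(y)+i\theta y=\theta^2(1+y^2)/(1-i\theta y)$ and $k_1=1$, formula (4.1) becomes

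$$\Psi_{t,d_t}(\theta/b)=\int k_\theta\,d\nu^{(t)}+i\theta\operatorname{Im}\Psi_{t,d_t}(1/b)$$

We have $|k_\theta|\le\max\{1,\theta^2\}$, so Lemma 4.1(b) applies at $\theta/b$ for each fixed $\theta$. We conclude that, uniformly in $t\le n$,

$$\nu^{(t)}(\mathbb R)=[1+o(1)]r_t,\qquad\lambda_t(\theta/b)=\exp\Big[\frac{i\theta d_t}b-\int k_\theta\,d\nu^{(t)}+o(r_t)\Big] \tag{4.5}$$

In particular, $\sum_{t\le n}r_t(\theta/b)$ stays bounded for every $\theta$.

Now suppose that $\nu_n\to\nu$. Then $\sum_{t\le n}r_t(1/b_n)$ is bounded. Otherwise we could stop this sum when it first exceeds an arbitrary level $R$, and (4.5) would give $\limsup\nu_n(\mathbb R)\ge R$. Hence (4.5) and Theorem 1.1 yield

$$E\,e^{i\theta(S_n-a_n)/b_n}=\exp\Big[-\int k_\theta\,d\nu_n\Big]+o(1) \tag{4.6}$$

This proves (1.5). The limit is continuous in $\theta$, so convergence in law follows.

Conversely, suppose that $S_n/b_n$ converges after centering, with limiting characteristic function $\varphi$. Choose $\theta_0>0$ with $\varphi(\theta_0)\ne0$. By Theorem 1.1, $\sum_{t\le n}r_t(\theta_0/b_n)$ is bounded. Applying (4.5) with $b=b_n/\theta_0$, we see that $\sum_{t\le n}r_t(1/b_n)$ is bounded as well. Thus the $\nu_n$ have bounded mass, and (4.6) holds.

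Let $\nu$ be a limit point of $\nu_n$ on $\mathbb R\cup\{\infty\}$. For $\theta\ne0$ we have $\operatorname{Re}k_\theta\ge0$ and $k_\theta(\infty)=1$, so $|\varphi(\theta)|\le e^{-\nu\{\infty\}}$. Letting $\theta\to0$ gives $\nu\{\infty\}=0$. The limit law is therefore a translate of (1.5).

It remains to show that this determines $\nu$. We have $k_\theta(0)=\theta^2$, and for $y\ne0$,

$$-k_\theta(y)=(1+y^{-2})\Big[\frac1{1-i\theta y}-1-i\theta y\Big]+i\theta y$$

Hence (1.5) is infinitely divisible with Gaussian variance $2\nu\{0\}$. Its Lévy density at $x>0$ is $\int_{(0,\infty)} y^{-1}e^{-x/y}(1+y^{-2})\,\nu(dy)$, and there is a similar formula for $x<0$. By the uniqueness of the Lévy–Khinchin representation and of Laplace transforms, $\nu$ is unique. So $\nu_n\to\nu$, and the last assertion of the theorem follows too. ∎

From now on we take $d=\pi_t(f)$ at time $t$, and write $F_t$, $\varrho_t$, $\Psi_t$.

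**Lemma 4.2.** Assume (H1)–(H4) with $c>C_0$. If $D_n\to\infty$ and $\max_{t\le n}\tau_t\sigma_t^2=o(D_n^2)$, then

$$E\,e^{i\theta(S_n-A_n)/D_n}=\exp\Big[-\frac{\theta^2}{D_n^2}\sum_{t\le n}\int\frac{\varrho_t(dx)}{1-i\theta x/D_n}\Big]+o(1) \tag{4.7}$$

If in addition $\max_{t\le n}\|F_t\|=o(D_n)$, the limit law is $N(0,1)$.

*Proof.* We have $|\Psi_t(\xi)|\le\xi^2\sigma_t^2/2$. So Lemma 4.1(b) applies at $\xi=\theta/D_n$, uniformly in $t\le n$, and $\sum_{t\le n}|\Psi_t(\xi)|\le\theta^2/2$. Theorem 1.1 gives (4.7). The last claim holds because $\varrho_t$ has mass $\sigma_t^2/2$ and is supported in $[-\|F_t\|,\|F_t\|]$. ∎

*Proof of Theorem 1.3(1).* By (2.1) and (4.2), $1/(4K)\le G\le2\tau$. Hence $D_n^2\ge n/C$ for large $n$, while $\sigma_t^2$ and $\|F_t\|$ are at most $C\tau_t$. Since $c>2C_0$, we have $\max_{t\le n}\tau_t=o(n^{1/2})$. Lemma 4.2 applies. ∎

## 5. THE METROPOLIS ALGORITHM ON A FINITE LANDSCAPE

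We first check the hypotheses. Condition (H1) holds because, for $x\ne y$, the quantity $\pi_\beta(x)P_\beta(x,y)$ is $q(x,y)e^{-\beta\max\{U(x),U(y)\}}$ divided by the partition function.

For $0<\beta\le\infty$, every closed class of $P_\beta$ contains a state with a neighbor of higher energy, and such a state has positive holding probability. So $-1$ is never an eigenvalue. Condition (H2) follows by compactness of $[\beta(1),\infty]$.

Holley and Stroock$^{(13)}$ proved that the spectral gap lies between two positive constant multiples of $e^{-\beta C_0}$, with $C_0$ as in (1.7). Together with (H2), (2.1), and the usual $L^2$ bound on the mixing time, this gives

$$C^{-1}e^{\beta C_0}\le\tau(\beta)\le C(1+\beta)e^{\beta C_0}$$

Here and below, constants may depend on the landscape, on $c$, and on $f$. This proves (H3).

Since $c>C_0$, any two ground states are joined within $\Omega_c$, so the restricted chain is irreducible. The arguments above apply to it as well. Its constant (1.7) is at most $C_0$, because optimal paths between points of $\Omega_c$ stay in $\Omega_c$.

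*Proof of Theorem 1.4.* We first reduce to the restricted chain. (For the recurrence structure behind this step, compare Ref. 4.) The two Gibbs measures have the same limit. By Lemma 3.1(a), the laws of both chains at time $m$ are therefore within $o(1)$ of the restricted Gibbs measure as $m\to\infty$.

Start both chains from that measure at time $m$, and run them together until the original one leaves $\Omega_c$. An exit must go to a state of energy at least some $c'>c$. By Lemma 3.1(b) for the restricted chain, the probability that this ever happens is at most

$$Cm^{-6\varepsilon}+C\sum_{t\ge m}t^{-c'/c}$$

which tends to zero as $m\to\infty$. We shall see that $D_n\to\infty$, so the first $m$ terms of $S_n$ do not matter. It is thus enough to treat the restricted chain, to which all notation now refers.

Let $U^*=\max_{\Omega_c}U\le c$. The moments

$$\int x^j\varrho(dx)=\pi\big(f_0\,G(\Pi_0f_0G)^jf_0\big),\qquad j\ge0 \tag{5.1}$$

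are rational functions of the numbers $e^{-\beta U(x)}$. Each of them is therefore identically zero or asymptotic to a constant times a real power of $t$.

Also $\sigma^2\ge\operatorname{Var}f/(2K)\ge e^{-\beta U^*}/C$. Hence $\sigma_t^2\sim At^{\alpha-1}$ with $A>0$ and $\alpha\ge1-U^*/c\ge0$. It follows that $D_n^2\sim An^\alpha/\alpha$ if $\alpha>0$, and $D_n^2\sim A\log n$ if $\alpha=0$. By (3.1), $\tau_t\sigma_t^2\le Ct^{\alpha-3\varepsilon}$, so (4.7) holds.

Next we bound $F_t$. Every edge in $\Omega_c$ has $\pi(x)P(x,y)\ge e^{-\beta U^*}/C$. So every real $u\in L^2_0$ satisfies

$$\|u\|_\infty\le Ce^{\beta U^*/2}\,\mathcal E[u]^{1/2}$$

By the Cauchy–Schwarz inequality and (4.2),

$$|\pi(f_0u^2)|\le C\sigma\,\mathcal E[u^2]^{1/2}\le C\sigma\|u\|_\infty\mathcal E[u]^{1/2}\le C\sigma e^{\beta U^*/2}\,\pi(uG^{-1}u)$$

In view of (1.3), this says that

$$\|F_t\|^2\le C\sigma_t^2\,t^{U^*/c}\le Ct^{\alpha-(1-U^*/c)} \tag{5.2}$$

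If $U^*<c$, or if $\alpha=0$, then (5.2) gives $\max_{t\le n}\|F_t\|=o(D_n)$. The limit is $N(0,1)$ by Lemma 4.2. This proves (1).

There remains the case $U^*=c$, $\alpha>0$. Let $\hat\varrho_t$ be the image of the probability measure $2\varrho_t/\sigma_t^2$ under $x\mapsto x/D_t$. By (5.2) these measures have uniformly bounded support. Each of their moments is bounded, and by (5.1) it is zero or asymptotic to a constant times a power of $t$. Hence every moment converges.

Thus $\hat\varrho_t$ converges to a probability measure $\hat\varrho$. Like each $\hat\varrho_t$, it is supported on fewer than $|\Omega_c|$ points. The sum in (4.7) is a Riemann sum in the variable $s=D_t/D_n$, and the exponent tends to

$$-\int\hat\varrho(dx)\int_0^1\frac{\theta^2s\,ds}{1-i\theta xs}=-\int\frac{\log(1-i\theta x)+i\theta x}{x^2}\,\hat\varrho(dx) \tag{5.3}$$

An atom of mass $w$ at $0$ contributes a normal variable of variance $w$. An atom of mass $w$ at $x\ne0$ contributes $x$ times a centered gamma variable of shape $w/x^2$. This proves (2). ∎

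**Remark.** If $f$ equals a constant $f^*$ on $\Omega_c$, the first step of the proof shows that $S_n-nf^*$ is eventually constant, almost surely.

## APPENDIX

We give two examples, which show that the constants in Theorems 1.3 and 1.1 cannot be improved.

*Proof of Theorem 1.3(2).* Let $0<u\le1$. Take four states on a line, with proposal probability $1/2$ for each neighbor and holding probability $1/2$ at the ends. Set

$$U=(0,\,0,\,1+u,\,u),\qquad f=(-1,\,1,\,0,\,1)$$

Then $C_0=1$, which is also the depth of the only nonglobal minimum, and $\operatorname{Var}_{\pi_\beta}f\to1$.

Write $\delta=e^{-\beta}$, so that $\pi\sim\frac12(1,1,\delta^{1+u},\delta^u)$. The mean-zero solution of $(I-P)g=f_0$ satisfies

$$\pi(i)P(i,i+1)\,[g(i+1)-g(i)]=\sum_{j>i}\pi(j)f_0(j)$$

Its three increments are therefore asymptotic to $2$, $2/\delta$, and $2/\delta$. Thus $g(1)$ and $g(2)$ are $O(\delta^{u-1})$, while $g(3)\sim2/\delta$ and $g(4)\sim4/\delta$. Since $Gf_0=g-f_0/2$, we obtain

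$$\sigma^2=2\mathcal E[g]-\operatorname{Var}f\sim1+4\delta^{u-1},\qquad\int x\,\varrho(dx)=\pi\big(f_0(Gf_0)^2\big)\sim8\delta^{u-2} \tag{A1}$$

Now take $c=1+u$. Then $\Omega_c=\Omega$, $t\sim\delta^{-1-u}$, and $D_t$ is of order $1/\delta$. By (A1), the mean of $\hat\varrho_t$ stays bounded away from zero. So $\hat\varrho$ has an atom away from $0$, and the limit law given by (5.3) is nondegenerate and not normal. By the convergence of types theorem, no other affine normalization gives $N(0,1)$. ∎

**Remark.** Let $u<1$ in this example. For $1<c<1+u$ we have $\Omega_c=\{1,2\}$, and Theorem 1.4 shows that $S_n/\sqrt n$ converges to $N(0,1)$. By (A1), the sum of the unrestricted variances has the larger order $n^{1+(1-u)/c}$. When $c$ reaches $1+u$, the scale of the fluctuations jumps from $n^{1/2}$ to $n^{1/(1+u)}$.

Finally, we show that Theorem 1.1 can fail at $c=C_0$. Take $\Omega=\{-1,1\}$, $\mu$ uniform, $U=0$, and $f(x)=x$. Let the chain change state with probability $p=e^{-\beta}$, $\beta\ge\log2$. This is the coin-turning chain of Ref. 8, and it satisfies (H1)–(H3) with $C_0=1$.

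Let $\beta(t)=\log(t+1)$ and start from $\mu$. The covariance of $X_s$ and $X_t$ is asymptotic to $(s/t)^2$ for large $s\le t$, so $\operatorname{Var}(S_n/n)\to1/3$. Since $S_n/n$ is symmetric and bounded,

$$Ee^{i\theta S_n/n}=1-\theta^2/6+O(\theta^4)+o(1)$$

On the other hand, $\lambda(\xi)=(1-p)\cos\xi+[p^2-(1-p)^2\sin^2\xi]^{1/2}$ for $|\xi|<p$. Hence, for $|\theta|<1$,

$$\prod_{t\le n}\lambda_t(\theta/n)\to\exp\Big[-\int_0^1\frac{1-(1-\theta^2s^2)^{1/2}}s\,ds\Big]=1-\frac{\theta^2}4+O(\theta^4) \tag{A2}$$

The two expressions differ for small $\theta\ne0$, so (1.2) does not hold.
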